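# Heteroskedasticity Robust Specification Tests for Rough Varying Coefficient Models: The Minimax Exponent Can Depend on Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the heteroskedasticity robust specification test of Korolev (2018) can be improved. The null model has $q$ unknown coefficient functions, which are $s$-Hölder in $d$ variables. They multiply discrete regressors in general position, whose conditional probabilities are unknown, need not be smooth, and are at least $\eta$. Let $\alpha=s/d$. Robust tests attain the classical separation rate if and only if $\alpha\ge1/4$. For $\alpha<1/4$ and $s\le1$, I obtain exact minimax rates of the form $n^{-\kappa\alpha/(4\alpha+\kappa-1)}$. Under homoskedasticity, $\kappa=q+1$. Under heteroskedasticity, $\kappa=2q+2$ if the fixed constant $\eta$ is small. If instead the probabilities are nearly equal and the regressors take sufficiently many generic values, $\kappa=q+1+\lceil(1+\sqrt{1+8q})/2\rceil$. Thus the exponent itself can depend on the overlap bound. For a regular pentagon with its center, $\kappa=7$ when $\eta>1/10$ and $\kappa=8$ when $\eta<1/10$. All lower bounds hold with normal errors.

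## 1 Introduction

A researcher who checks a semiparametric model usually wants to assume little about its unknown functions and nothing about the form of the error variance. Korolev (2018) proposes a series Lagrange Multiplier (LM) test for this purpose. Its degrees of freedom correction accounts for the variance from estimating the null model, so that the approximation error becomes the main obstacle. He argues that the test has power against local alternatives of order $r_n^{1/4}/n^{1/2}$, where $r_n$ is the number of restrictions. This is also the order for a parametric null with homoskedastic errors.

In this paper I ask how rough the unknown functions can be before every robust test loses this power, and what power remains beyond that point. I consider varying coefficient models, one of the classes covered by the LM test, with discrete regressors in general position. Suppose that $m$ series terms approximate the coefficient functions with error $m^{-\alpha}$. In this setting Korolev's rate conditions require $\alpha>5/4$. I show that the limit for any robust test is $\alpha=1/4$.

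The main results concern $\alpha<1/4$, with Hölder exponent at most one. Cells small enough to control the approximation error then outnumber the observations. The minimax rate is governed by a local count of degrees of freedom: the number $\kappa$ of observations that a cell must contain to give evidence against the null. With $q$ coefficient functions, the count is as follows.

| Errors and design | $\kappa$ |
|---|---|
| Homoskedastic, any overlap bound | $q+1$ |
| Heteroskedastic, nearly equal probabilities, enough generic support points | $q+1+\lceil(1+\sqrt{1+8q})/2\rceil$ |
| Heteroskedastic, small fixed overlap bound | $2q+2$ |

In this range, robustness to heteroskedasticity always costs a power of $n$. The last two rows differ for every $q\ge3$, so a fixed overlap bound, which ordinarily enters only the constants of a minimax theorem, changes the exponent. For three coefficient functions and six generic support points, the exponent jumps at a single value of the bound. I compute this value for a classical design.

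The classical rate $n^{-2\alpha/(4\alpha+1)}$ is due to Ingster (1993). Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002) study optimal tests of parametric regressions. For infinite-dimensional null hypotheses, Comminges and Dalalyan (2013) obtain sharp results under a known uniform design. Lundborg et al. (2024) attain the classical rate for conditional mean independence under additional smoothness conditions. Those results do not cover the present regime, and I am not aware of an earlier one in which a testing exponent depends on a fixed overlap bound.

The closest work in method is Canonne et al. (2018), on conditional independence; see also Neykov et al. (2021). They use an unbiased statistic based on four observations per cell and a lower bound that matches three moments. My count $\kappa=4$ for $q=1$ and a binary regressor is the regression analog of that idea. The contribution here is the count for general $q$, and its dependence on heteroskedasticity, the geometry of the regressors, and overlap.

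Several other ingredients are borrowed. Robins et al. (2008) estimate a constant variance from close pairs, and Robins et al. (2009) perturb the design and the regression function jointly. Aronow and Lopatto (2026) and Dobriban et al. (2026) study variance estimation under rough designs, and the former also turn signed moment corrections into priors. The duality between polynomials and moment matching appears in Lepski et al. (1999) and Cai and Low (2011). The algebra behind the middle row of the table is that of unbiased estimation of individual variances (Hartley et al., 1969; Rao, 1970).

Section 2 gives examples. Section 3 describes the model and the tests. Section 4 states and discusses the results, and Section 5 concludes. The Appendix contains all proofs.

## 2 Motivating Examples

Suppose that a household with characteristics $V$ faces one of $J$ posted prices $u_1,\dots,u_J$. A demand model whose coefficients vary with $V$ specifies mean demand at price $u_j$ as
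$$h_1(V)+u_jh_2(V)+\dots+u_j^{q-1}h_q(V).$$
I call this a *polynomial design*. The unrestricted alternative has a separate function of $V$ for each price. The seller may assign prices using $V$ in an unknown way.

With two goods, the seller posts pairs $(u_{1j},u_{2j})$, and a linear demand model is
$$h_1(V)+u_{1j}h_2(V)+u_{2j}h_3(V).$$
In the *pentagon design*, familiar from Box and Hunter (1957), the six pairs are the vertices and the center of a regular pentagon. For rough coefficients, the optimal robust rate will depend on whether every household faces every pair with probability above one tenth.

## 3 The Model and Specification Test

### 3.1 The Model and Null Hypothesis

The observations $(Y_i,U_i,V_i)$, $i=1,\dots,n$, are i.i.d., with $U_i\in\{1,\dots,J\}$ and $V_i\in[0,1]^d$. I call the values of $U$ levels. Let
$$g_j(v)=E[Y\mid U=j,V=v],\qquad p_j(v)=P(U=j\mid V=v),\qquad \varepsilon=Y-g_U(V),$$
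and write $g=(g_1,\dots,g_J)'$. Level $j$ carries a known vector $w_j\in\mathbb R^q$. The null hypothesis is
$$H_0:\quad g_j(v)=w_j'h(v)\ \text{ for all } j \text{ and } v,\ \text{ for some function } h.$$
Let $W$ be the matrix with rows $w_j'$, let $\mathcal W$ be its column space, and let $M=I-W(W'W)^{-1}W'$. The distance from the null is
$$D(g)=\Big(\int|Mg(v)|^2\,dv\Big)^{1/2}.$$

For a fixed overlap bound $\eta\in(0,1/J)$, define
$$\Pi_\eta=\Big\{p\in\mathbb R^J:\ \sum_jp_j=1,\ \min_jp_j\ge\eta\Big\}.$$
For a set $S$ of more than $q$ levels, let $W_S$ consist of the corresponding rows of $W$. Let $M_S$ be the residual projection matrix of $W_S$, extended by zeros to a $J\times J$ matrix. Write $p^S=\prod_{j\in S}p_j$. For $\gamma\in\{0,1,\dots\}^J$, write $p^\gamma=\prod_jp_j^{\gamma_j}$ and $|\gamma|=\sum_j\gamma_j$.

### 3.2 Certificates

Consider a small cell of values of $V$ in which the levels have probabilities $p$ and means $\mu$. A *certificate of order $\kappa$* is a nonzero polynomial
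$$F(p,\mu)=\sum_{|\gamma|=\kappa}p^\gamma F_\gamma(\mu)$$
with the following properties:

1. The nonzero $F_\gamma$ are homogeneous of a common degree, which is at least two.
2. $F_\gamma(\mu+x)=F_\gamma(\mu)$ for all $x\in\mathcal W$.
3. $F_\gamma$ does not depend on $\mu_j$ if $\gamma_j=0$.
4. $F\ge0$ on $\Pi_\eta\times\mathbb R^J$.

A certificate is *robust* if $F_\gamma$ is affine in $\mu_j$ whenever $\gamma_j=1$. It is *definite* if it is quadratic in $\mu$ and positive for all $p\in\Pi_\eta$ and $\mu\notin\mathcal W$.

The index $\gamma$ records how many of $\kappa$ observations fall at each level. Robustness reflects the fact that one observation of unknown variance cannot estimate $\mu_j^2$ without bias.

### 3.3 Test Statistics

Given a smoothness $s$ and a target distance $\rho$, divide $[0,1]^d$ into $m=\lceil\rho^{-1/s}\rceil^d$ equal cubes, called cells. To make the cells independent, use only the first $n'$ observations, where $n'$ is Poisson with mean $n/2$. The test does not reject if $n'>n$, an event whose probability tends to zero.

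Let $F$ be a definite robust certificate of order $\kappa$. For each $\gamma$, fix a list of levels in which $j$ occurs $\gamma_j$ times. If the first $\kappa$ observations in a cell $Q$ have the levels in this list, obtain $\hat F_Q$ from $F_\gamma$ by replacing each monomial $\mu_j\mu_l$ with the product of the responses of two different observations among them, at levels $j$ and $l$. If the cell matches no list, set $\hat F_Q=0$. The test rejects when
$$t_F=\rho^2\sum_Q\hat F_Q \tag{1}$$
exceeds a sufficiently large constant.

Under homoskedasticity the certificate need not be robust. When $\gamma_j=1$, replace $\mu_j^2$ with $Y^2-\hat\sigma^2$. Here $\hat\sigma^2$ averages half the squared difference of the first two responses over the cells whose first two observations share a level.

## 4 Asymptotic Theory

### 4.1 Assumptions and Benchmark Rates

The following assumptions hold throughout.

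**Assumption 1.** $J>q\ge1$, and any $q$ rows of $W$ are linearly independent.

**Assumption 2.** $V$ has a density with values in $[1/2,2]$, and $p(v)\in\Pi_\eta$ for all $v$.

**Assumption 3.** Each $g_j$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 4.** $1/2\le E[\varepsilon^2\mid U,V]\le2$ and $E[\varepsilon^4\mid U,V]\le12$.

As in Korolev (2018), neither the design nor the variance is assumed to be smooth. The approximation exponent is $\alpha=s/d$.

Fix $\beta\in(0,1)$. Let $\rho_n^{HC}$ be the infimum of the $\rho$ for which some test $\varphi$ satisfies
$$\sup_{H_0}E\varphi+\sup_{D(g)\ge\rho}E(1-\varphi)\le\beta,$$
where the suprema are over distributions that satisfy Assumptions 2–4. Define $\rho_n^{hom}$ in the same way when the conditional variance is an unknown constant. Finally, let
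$$\rho_n(\kappa)=n^{-\kappa\alpha/(4\alpha+\kappa-1)}.$$
The classical rate is $\rho_n(2)$. If $\alpha<1/4$, each increase in $\kappa$ makes the rate polynomially slower.

The relations $\lesssim$ and $\asymp$ hold for all large $n$. Their constants, and the generic constants $c,C>0$, may depend on $W,\eta,s,d,L$ and $\beta$.

**Theorem 1.**

(a) *If $\alpha\ge1/4$, then $\rho_n^{HC}\asymp\rho_n^{hom}\asymp\rho_n(2)$.*

(b) *If $\alpha<1/4$ and $s\le1$, then $\rho_n^{hom}\asymp\rho_n(q+1)$.*

The restriction $s\le1$ follows from $\alpha<1/4$ when $d\le4$.

### 4.2 Rates under Heteroskedasticity

For a symmetric $J\times J$ matrix $A$, let $\operatorname{cost}(A)$ be the number of its nonzero rows plus the number of its nonzero diagonal entries. This counts the observations used to estimate $\mu'A\mu$ by products of different responses. Define
$$\kappa_W=\min\{\operatorname{cost}(A):\ A=A',\ AW=0,\ \operatorname{diag}(A)\ne0\}$$
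and
$$e_q=\min\Big\{e\ge1:\binom e2\ge q\Big\}=\Big\lceil\frac{1+\sqrt{1+8q}}2\Big\rceil .$$

**Theorem 2.** *Let $\alpha<1/4$. Then $\kappa_W\ge q+2$ and $\rho_n^{HC}\gtrsim\rho_n(\kappa_W)$ for every $\eta$. If also $s\le1$, then $\rho_n^{HC}\lesssim\rho_n(2q+2)$, and the following hold.*

(a) *There is $\eta_0(W)>0$ such that $\rho_n^{HC}\asymp\rho_n(2q+2)$ for all $\eta<\eta_0(W)$.*

(b) *If $w_j=(1,u_j,\dots,u_j^{q-1})'$ with distinct $u_j$, then $\rho_n^{HC}\asymp\rho_n(2q+2)$ for every $\eta$.*

(c) *Let $J\ge q+e_q$. For Lebesgue almost every $W$ there is $\eta_1(W)<1/J$ such that*
$$\rho_n^{HC}\asymp\rho_n(q+1+e_q)\qquad\text{for all }\eta\in(\eta_1(W),1/J).$$

Since $e_q\le q$ for $q\ge3$, the two theorems have the following consequence.

**Corollary 1.** *For all $s$ and $d$, $\rho_n^{HC}\asymp\rho_n(2)$ if and only if $\alpha\ge1/4$. If $\alpha<1/4$ and $s\le1$, then $\rho_n^{HC}/\rho_n^{hom}$ grows at least as a positive power of $n$. If in addition $q\ge3$ and $J\ge q+e_q$, then for almost every $W$ the exponent of $\rho_n^{HC}$ depends on $\eta$.*

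### 4.3 A Sharp Overlap Threshold

The smallest case of the last statement has $q=3$ and $J=6$. Let $M\circ M$ be the matrix of squared entries of $M$.

**Theorem 3.** *Let $q=3$, $J=6$, $\alpha<1/4$ and $s\le1$, and suppose that $M\circ M$ is nonsingular. There is $\eta_*\in(0,1/6)$, depending only on $W$, such that*
$$\rho_n^{HC}\asymp\begin{cases}n^{-7\alpha/(4\alpha+6)}&\text{if }\eta_*<\eta<1/6,\\[2pt] n^{-8\alpha/(4\alpha+7)}&\text{if }0<\eta<\eta_*.\end{cases}$$
*The pentagon design satisfies the conditions on $W$, and its threshold is $\eta_*=1/10$.*

### 4.4 Discussion of the Results

In this model, the LM test uses $m_n\asymp r_n$ terms under the null. Korolev's rate conditions then imply $r_n^3/n\to0$ and $nr_n^{-2\alpha-1/2}\to0$, which force $\alpha>5/4$. Balancing his local power $r_n^{1/4}/n^{1/2}$ against the approximation error $r_n^{-\alpha}$ gives $\rho_n(2)$. Corollary 1 shows that other robust tests retain this rate down to $\alpha=1/4$, where $m_n\asymp n$, and that none retains it further.

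The three counts have a simple explanation. With $q+1$ observations at different levels, a cell has one residual, whose square can be compared with a common variance. If variances are unrestricted, one can multiply two independent copies of that residual. This takes $2q+2$ observations and gives a nonnegative mean for every $p$.

A more economical statistic splits $M_S$ into pieces that each have a single nonzero diagonal entry, so that only one level has to be repeated. The pieces are indefinite, and sampling weights them by the unknown $p_j$. Their sum stays positive when these weights are close to equal. The lower bounds show that when all such constructions fail, no other test can make up the loss.

**Remark 1.** All lower bounds use uniform $V$ and normal errors whose variances tend to one uniformly. The cost of robustness is therefore not due to heavy tails or to severe heteroskedasticity.

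**Remark 2.** It matters that $p(v)$ is unknown. If it is known, the vector $\xi$ with entries $Y1\{U=j\}/p_j(V)$ has conditional mean $g(V)$ given $V$. Taking $\hat F_Q=\xi_1'M\xi_2$ in (1) then gives the rate $\rho_n(2)$ for $\alpha<1/4$ and $s\le1$, by the proof of Lemma A.1.

## 5 Conclusion

In varying coefficient models with discrete regressors in general position, robust specification tests attain the classical rate exactly when $\alpha\ge1/4$. Below this point, and for $s\le1$, heteroskedasticity changes the exponent, by an amount that can depend on a fixed overlap bound.

The tests here are designed to establish rates, and they use the smoothness and the constants in the assumptions. I have not determined the exact rate at $\eta=\eta_*$, at intermediate overlap bounds in general designs, or when $1<s<d/4$.

## Appendix: Proofs and Auxiliary Results

### A.1 Auxiliary Lemmas

The first two lemmas reduce the statistical problem to the existence of certificates. All four lemmas are proved in Section A.5.

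**Lemma A.1.** *Let $\alpha<1/4$, $s\le1$ and $\kappa\ge2$. If a definite certificate of order $\kappa$ exists, then $\rho_n^{hom}\lesssim\rho_n(\kappa)$. If it is also robust, then $\rho_n^{HC}\lesssim\rho_n(\kappa)$.*

**Lemma A.2.** *Let $\alpha<1/4$ and $\kappa\ge2$. If no robust certificate of order $\kappa-1$ exists, then $\rho_n^{HC}\gtrsim\rho_n(\kappa)$. If no certificate of order $\kappa-1$ exists, then $\rho_n^{hom}\gtrsim\rho_n(\kappa)$.*

Let $\mathcal A_S$ be the space of symmetric matrices $A$ with $AW=0$ that vanish outside $S\times S$. If $|S|=q+e$ with $e\ge1$, let the columns of $Z_S$ be a basis of $\{x\in\mathbb R^S:x'W_S=0\}$. Denote the rows of $Z_S$ by $z_j'$, so that $z_j\in\mathbb R^e$ for $j\in S$.

**Lemma A.3.**

(a) *If $|S|\le q$, then $\mathcal A_S=\{0\}$.*

(b) *If $|S|=q+e$ with $e\ge1$, any $e$ of the $z_j$ are linearly independent. The elements of $\mathcal A_S$ are the matrices with entries $z_j'Bz_l$ on $S\times S$, where $B$ is symmetric.*

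(c) *If $q<k\le J$ and $\mu\notin\mathcal W$, then $\sum_{|S|=k}\mu'M_S\mu>0$.*

Call $W$ *generic* if, whenever $|S|=q+e$ with $e\ge1$, any $\min\{q+e,\binom{e+1}2\}$ of the matrices $z_jz_j'$ are linearly independent. This property does not depend on the choice of bases.

**Lemma A.4.** *Almost every $W$ is generic.*

I repeatedly use the following consequence of the definitions. Let $F$ be a certificate, and let $S$ be the support of $\gamma$.

> **(H)** At every point, the Hessian $A$ of $F_\gamma$ lies in $\mathcal A_S$. If $F$ is robust, then $A_{jj}=0$ whenever $\gamma_j=1$, and so $\operatorname{cost}(A)\le|\gamma|$. If the Hessian vanishes identically, then $F_\gamma=0$.

If $|S|>q$, properties 2 and 3 also give $F_\gamma(\mu)=G(\sum_{j\in S}\mu_jz_j)$ for a polynomial $G$. Finally, at least $2|S|-|\gamma|$ levels have $\gamma_j=1$.

Throughout, $m$ is as in Section 3.3, and $\lambda=n/m$. The side of a cell, raised to the power $s$, is of order $\rho$. If $\rho=\rho_n(\kappa)$, then
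$$m\lambda^\kappa\rho^4\asymp1. \tag{A.1}$$
When $\alpha<1/4$, $\lambda$ tends to zero as a power of $n$. Fix a nonzero smooth function $\phi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\phi_Q$ be its copy on the cell $Q$, with the same height.

### A.2 Proof of Theorem 1

*Part (a), upper bound.* Let $\rho=\rho_n(2)$, so that $\lambda\ge c$. Use two independent subsamples of Poisson size with mean $n/4$. Their total size exceeds $n$ with vanishing probability.

Let $k_0$ be the dimension of the space of polynomials in $d$ variables of degree at most $\lceil s\rceil-1$. Fix $k_0$ small cubes in $[0,1]^d$ such that interpolation at one point from each is uniquely solvable, with a uniformly bounded interpolation operator. Small neighborhoods of a unisolvent set have this property. Rescale these cubes to every cell.

Divide the observations of one subsample in $Q$ into consecutive blocks of size $Jk_0$, discarding the remainder. Label the members of a block by pairs $(j,l)$. Call the block complete if each member $(j,l)$ has level $j$ and lies in the $l$th small cube. This event has probability $\pi_Q\ge c$.

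In a complete block, interpolate the responses at each level. Let $\hat\Gamma$ be the $J\times k_0$ matrix of coefficients, in a basis orthonormal for the uniform distribution on $Q$. Set $\xi=M\hat\Gamma$ for a complete block and $\xi=0$ otherwise. If $\Gamma_Q$ is the coefficient matrix of a Taylor polynomial of $g$ on $Q$, then
$$E\xi=\pi_Q\{M\Gamma_Q+O(\rho)\},\qquad E|\xi|^2\le C,\qquad \Big(m^{-1}\sum_Q|M\Gamma_Q|^2\Big)^{1/2}=D(g)+O(\rho).$$

Let $G_Q$ be the sum of $\xi$ over the blocks in $Q$, and let $\tilde G_Q$ be its counterpart in the other subsample. The number of blocks has mean of order $\lambda$ and variance at most $C\lambda$. Hence $E|G_Q-EG_Q|^2\le C\lambda$. By (A.1), the statistic $T=\rho^2\sum_Q\operatorname{tr}(G_Q'\tilde G_Q)$ satisfies
$$cD(g)^2/\rho^2-C\le ET\le CD(g)^2/\rho^2+C,$$
$$\operatorname{Var}T\le C(\rho^4m\lambda^2+\rho^2\lambda\,ET)\le C(1+ET).$$
By Chebyshev's inequality, rejecting when $T$ exceeds a large constant gives total error at most $\beta$ once $D(g)/\rho$ is large enough.

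*Part (a), lower bound.* Take independent uniform $U$ and $V$ and standard normal errors. Fix $\mu\notin\mathcal W$. Compare $g=0$ with $g=a\rho\sum_Q\omega_Q\phi_Q\mu$, where the $\omega_Q$ are independent random signs. For small $a$, Assumption 3 holds and $D(g)\ge ca\rho$.

Let $\tilde g$ be an independent copy of $g$. The second moment of the likelihood ratio of the mixture is
$$E_{g,\tilde g}\big(E_{U,V}\,e^{g_U(V)\tilde g_U(V)}\big)^n\le e^{Cna^4\rho^4}\cosh(Ca^2\rho^2\lambda)^m\le e^{Ca^4},$$
by (A.1) and $n\rho^4\le1$. For small $a$, the total variation distance is therefore less than $1-\beta$. Since $\rho_n^{hom}\le\rho_n^{HC}$, part (a) follows.

*Part (b).* By Lemma A.3(c), $\sum_{|S|=q+1}p^S\mu'M_S\mu$ is a definite certificate of order $q+1$. By (H) and Lemma A.3(a), there is no certificate of order $q$. Apply Lemmas A.1 and A.2. ∎

### A.3 Proof of Theorem 2

*General bounds.* Lemma A.3(a) gives $\kappa_W\ge q+2$. Suppose that $F$ is a robust certificate of order $\kappa_W-1$. By (H), all Hessians have zero diagonal, so $F$ is affine in each $\mu_j$. A nonnegative affine function on the line is constant. Hence $F$ does not depend on $\mu$, a contradiction. Lemma A.2 gives the lower bound.

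The upper bound follows from Lemma A.1, applied to
$$\sum_{|S|=q+1}(p^S)^2\,\mu'M_S\mu .$$

*Part (a).* It suffices to rule out robust certificates of order $2q+1$ for small $\eta$.

First, such a certificate has degree at most $J$ in $\mu$. If $\gamma$ has support of size $q+e$ with $e\ge1$, then at least $2e-1\ge e$ levels have $\gamma_j=1$. By Lemma A.3(b), the polynomial $G$ is affine along each of $e$ independent directions of $\mathbb R^e$. Its degree is thus at most $e$.

Suppose that such certificates exist along a sequence $\eta\to0$. Normalize their coefficient vectors to unit length, and pass to a convergent subsequence of constant degree. The limit $F$ is nonzero and satisfies properties 1–3 and the robustness condition. By homogeneity, it is nonnegative for all $p\in(0,\infty)^J$.

Choose $x\in\mathbb R^J$ such that the numbers $\gamma'x$ are distinct. Among the indices with $F_\gamma\neq0$, take the one that maximizes $\gamma'x$. Set $p_j=e^{tx_j}$, divide $F$ by $p^\gamma$, and let $t\to\infty$. This gives $F_\gamma\ge0$.

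Being nonnegative, $F_\gamma$ cannot depend on a variable in which it is affine. It therefore depends only on the $\mu_j$ with $\gamma_j\ge2$, of which there are at most $q$. Its Hessian vanishes by Lemma A.3(a), so $F_\gamma=0$, a contradiction.

*Part (b).* Let $A$ be admissible in the definition of $\kappa_W$. Let $S$, of size $q+e$, index its nonzero rows. Divided differences on $S$ annihilate polynomials of degree at most $q+e-2$, so one may take
$$z_j=\frac{(1,u_j,\dots,u_j^{e-1})'}{\prod_{l\in S\setminus\{j\}}(u_j-u_l)}.$$
Up to a nonzero factor, $A_{jj}=z_j'Bz_j$ is the value at $u_j$ of one nonzero polynomial of degree at most $2e-2$. At most $2e-2$ of these entries vanish. Hence
$$\operatorname{cost}(A)\ge2(q+e)-(2e-2)=2q+2,$$
and the general bounds coincide.

*Part (c).* By Lemma A.4, I may assume that $W$ is generic. Take $A$ and $S$ as in part (b). If $\binom{e+1}2$ of the entries $z_j'Bz_j$ vanished, then $B$ would be zero. Hence
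$$\operatorname{cost}(A)\ge q+e+\max\Big\{1,\ q+1-\binom e2\Big\}.$$
If $e\ge e_q$, this is at least $q+1+e_q$. The same holds for $1\le e<e_q$, because
$$q+1-\binom e2\ \ge\ 2+\binom{e_q-1}2-\binom e2\ \ge\ e_q+1-e .$$
Thus $\kappa_W\ge q+1+e_q$, which gives the lower bound.

For the upper bound, let $|S|=q+e_q$. This number is at most $\binom{e_q+1}2$, so the $z_jz_j'$, $j\in S$, are linearly independent. Every vector in $\mathbb R^S$ is then the diagonal of an element of $\mathcal A_S$. Consequently,
$$M_S=\sum_{j\in S}A_{S,j},$$
where $A_{S,j}\in\mathcal A_S$ has zero diagonal outside position $j$. To obtain this decomposition, match the diagonal entries one at a time and add the remainder, whose diagonal is zero, to any one term. Define
$$F(p,\mu)=\sum_{|S|=q+e_q}p^S\sum_{j\in S}p_j\,\mu'A_{S,j}\mu .$$
This polynomial has order $q+1+e_q$ and satisfies properties 1–3 and the robustness condition.

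At the uniform vector $p$, it is a positive multiple of $\sum_S\mu'M_S\mu$. It is thus positive on the unit sphere of $\mathcal W^\perp$, by Lemma A.3(c). By compactness, it remains positive there for all $p\in\Pi_\eta$ when $\eta$ is close to $1/J$. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3

*Step 1. The design is generic.* For $|S|=4$ and $|S|=5$, the required independence follows from Lemma A.3(b), since a nonzero quadratic form on $\mathbb R^2$ vanishes on at most two lines. For $|S|=6$, choose $Z_S$ with orthonormal columns. Then $M\circ M$ is the Gram matrix of the $z_jz_j'$. Its nonsingularity is therefore equivalent to their independence. The proof of Theorem 2(c) now gives $\kappa_W\ge7$.

From here on, $z_1,\dots,z_6\in\mathbb R^3$ refer to the full set of levels, in any basis. For each $j$ there is a symmetric $B_j$, unique up to scale, with $z_l'B_jz_l=0$ for $l\ne j$ and $z_j'B_jz_j\ne0$.

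Each $B_j$ is nonsingular. Otherwise the zeros of its quadratic form would lie in two planes through the origin. One of these would contain three of the $z_l$, contrary to Lemma A.3(b).

*Step 2. Robust certificates of order 7.* If $\gamma$ has support of size 4, at least one level has $\gamma_j=1$. If the support has size 5, at least three do. In both cases (H) and genericity force $F_\gamma=0$. Smaller supports are excluded by Lemma A.3(a).

The remaining $\gamma$ have one entry $\gamma_j=2$ and five entries equal to one. For these, $\nabla^2G(x)=f(x)B_j$ for a polynomial $f$. Symmetry of third derivatives gives
$$(\partial_af)(B_j)_{b\cdot}=(\partial_bf)(B_j)_{a\cdot}\qquad\text{for all }a,b.$$
The rows of $B_j$ are independent, so $f$ is constant. Every robust certificate of order 7 therefore has the form
$$F(p,\mu)=p_1\cdots p_6\;x'B_\theta(p)x,\qquad x=\sum_j\mu_jz_j,\qquad B_\theta(p)=\sum_j\theta_jp_jB_j, \tag{A.2}$$
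with $\theta\ne0$. Conversely, (A.2) is a definite robust certificate if $B_\theta(p)$ is positive definite on $\Pi_\eta$.

*Step 3. The threshold.* Let $\eta_*$ be the infimum of the $\eta$ for which a definite robust certificate of order 7 exists. The proofs of Theorem 2(a) and 2(c) show that $0<\eta_*<1/6$. For $\eta>\eta_*$, Lemma A.1 and $\kappa_W\ge7$ give the rate $\rho_n(7)$.

Let $\eta<\eta_*$, and suppose that a robust certificate of order 7 exists. Then some $B_\theta(p)$ with $\theta\neq0$ is positive semidefinite on $\Pi_\eta$. Suppose that $x'B_\theta(p)x=0$ at a point in the relative interior of $\Pi_\eta$. This nonnegative linear function of $p$ then vanishes on all of $\Pi_\eta$. Hence $B_\theta(p)x=0$ there, and $\theta_jB_jx=0$ for every $j$. By Step 1, $x=0$.

The certificate is thus definite on $\Pi_{\eta'}$ for every $\eta'>\eta$, which contradicts the definition of $\eta_*$. Lemma A.2 and the upper bound in Theorem 2 give the rate $\rho_n(8)$.

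*Step 4. The pentagon.* After an affine change of the regressors, which preserves $\mathcal W$, we have $w_6=(1,0,0)'$ and
$$w_j=(1,\cos\psi_j,\sin\psi_j)',\qquad \psi_j=2\pi j/5,\qquad j\le5.$$
No three of the six points are collinear, so Assumption 1 holds. Define unit vectors
$$\zeta_j=5^{-1/2}(2\cos2\psi_j,\ 2\sin2\psi_j,\ 1)'\quad(j\le5),\qquad\zeta_6=(0,0,1)'.$$
One may take $z_j=\zeta_j$ for $j\le5$ and $z_6=-\sqrt5\,\zeta_6$, since these satisfy $\sum_jz_jw_j'=0$. Direct calculation gives
$$(\zeta_j'\zeta_l)^2=\tfrac15\quad(j\ne l),\qquad\sum_j\zeta_j\zeta_j'=2I .$$
Thus $B_j=\zeta_j\zeta_j'-I/5$ satisfies $\zeta_l'B_j\zeta_l=\frac45\,1\{j=l\}$. In particular, the $z_jz_j'$ are independent, and $M\circ M$ is nonsingular.

If all $\theta_j=1$, then
$$B_\theta(p)=\sum_j\Big(p_j-\frac1{10}\Big)\zeta_j\zeta_j' .$$
This is positive definite on $\Pi_\eta$ for $\eta>1/10$.

Conversely, suppose that some $B_\theta$ is positive definite on $\Pi_\eta$. Evaluating its quadratic form at $\zeta_j$ gives $\theta_j>0$. Let $p^{(l)}$ have $l$th entry $1-5\eta$ and all other entries $\eta$. Since $\operatorname{tr}B_j=2/5$,
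$$0<\operatorname{tr}\big\{B_\theta(p^{(l)})(I-\zeta_l\zeta_l')\big\}=\frac25\Big\{\eta\sum_{j\ne l}\theta_j-(1-5\eta)\theta_l\Big\}.$$
Summing over $l$ gives $(10\eta-1)\sum_j\theta_j>0$. Hence $\eta_*=1/10$. ∎

### A.5 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** Let $\rho=\rho_n(\kappa)$. For a cell $Q$, define $p_Q$ and $\mu_Q$ by
$$p_{Q,j}=P(U=j\mid V\in Q),\qquad\mu_{Q,j}=E[Y\mid U=j,V\in Q].$$
Then $p_Q\in\Pi_\eta$ by convexity. Since $s\le1$, we have $|\mu_Q-g(v)|\le C\rho$ on $Q$. Definiteness and compactness give $F(p,\mu)\asymp|M\mu|^2$, uniformly over $p\in\Pi_\eta$.

A cell contains at least $\kappa$ observations with probability of order $\lambda^\kappa$. For a robust certificate, given this event, $\hat F_Q$ has mean $F(p_Q,\mu_Q)$ and a bounded second moment. The cells are independent, so (A.1) gives
$$cD(g)^2/\rho^2-C\le Et_F\le CD(g)^2/\rho^2+C,\qquad\operatorname{Var}t_F\le C. \tag{A.3}$$
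Chebyshev's inequality proves the claim for $\rho_n^{HC}$.

Under homoskedasticity, $\operatorname{Var}(Y\mid U=j,V\in Q)=\sigma^2+O(\rho^2)$. Thus (A.3) holds for any definite certificate if the true $\sigma^2$ is used in place of $\hat\sigma^2$.

The number of cells that enter $\hat\sigma^2$ is a sum of independent indicators, with mean of order $m\lambda^2\gtrsim\rho^{-4}$. Given these cells, the averaged terms are independent, with means $\sigma^2+O(\rho^2)$ and bounded variances. Hence $\hat\sigma^2-\sigma^2=O_p(\rho^2)$, uniformly over the model. Since $O_p(\rho^{-4})$ cells contribute to $t_F$, using $\hat\sigma^2$ changes it by $O_p(1)$, again uniformly. Enlarging the critical value and the separation constant completes the proof. ∎

**Proof of Lemma A.2.** I prove the first claim. For the second, omit $\tau$ and equation (A.4) throughout, so that all errors are standard normal.

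Let $K=\kappa-1$, and fix an integer $R\ge2$ with $2R+2>1/\alpha$. Let
$$\Theta=\Pi_\eta\times\mathbb R^J\times\mathbb R^J,\qquad\Theta_0=\Pi_\eta\times\mathcal W\times\mathbb R^J,$$
with elements $(p,\mu,\tau)$. The vector $\tau$ will perturb the variances.

Let $\mathcal F$ be the space of functions $\sum_{|\gamma|=K}p^\gamma F_\gamma(\mu,\tau)$ of the following kind. Each $F_\gamma$ is a polynomial of degree at most $R$. It does not depend on $(\mu_j,\tau_j)$ if $\gamma_j=0$, and it satisfies
$$\partial_{\mu_j}^2F_\gamma=2\,\partial_{\tau_j}F_\gamma\qquad\text{if }\gamma_j=1. \tag{A.4}$$
This space is finite dimensional and contains $1=(\sum_jp_j)^K$. It is closed under differentiation in $(\mu,\tau)$ and under $\mu\mapsto-\mu$. Since $\eta<1/J$, the monomials $p^\gamma$ with $|\gamma|=K$ are linearly independent on $\Pi_\eta$, so the $F_\gamma$ are uniquely determined. Let $\mathcal I\subset\mathcal F$ be the subspace of functions that vanish on $\Theta_0$.

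*Step 1. No nonzero element of $\mathcal I$ is nonnegative on $\Theta$.* Suppose otherwise, and choose such an $F$ of least degree in $(\mu,\tau)$. Let $x\in\mathcal W\times\mathbb R^J$ be a direction in $(\mu,\tau)$. If $\partial_xF\ne0$, let $l\ge1$ be the largest integer with $\partial_x^lF\neq0$. Then
$$\partial_x^lF=l!\,\lim_{t\to\infty}t^{-l}F\big(p,(\mu,\tau)+tx\big)\ge0 .$$
This function lies in $\mathcal I$, because translation by $tx$ preserves $\Theta_0$. It has smaller degree than $F$, a contradiction.

Thus $F$ is free of $\tau$ and invariant under translation by $\mathcal W$. By (A.4), $F_\gamma$ is affine in $\mu_j$ when $\gamma_j=1$. The homogeneous part of $F$ of highest degree in $\mu$ inherits these properties and is nonnegative. Its degree is positive, because $F$ vanishes at $\mu=0$, and it is even. This part is a robust certificate of order $K$, contrary to the hypothesis.

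*Step 2. Two matching priors.* The evaluations at points of $\Theta$ generate a convex cone in the dual of $\mathcal I$. This cone is the whole dual space. Otherwise it would lie in a closed half-space, which Step 1 excludes.

Fix a point of $\Theta\setminus\Theta_0$. The negative of its evaluation belongs to the cone. Hence there is a finitely supported positive measure $\nu$ that charges this point and integrates every element of $\mathcal I$ to zero.

A linear functional on $\mathcal F$ that vanishes on $\mathcal I$ is a finite linear combination of evaluations at points of $\Theta_0$. So $\nu$ agrees on $\mathcal F$ with $\nu_+-\nu_-$, where $\nu_\pm$ are finitely supported positive measures on $\Theta_0$. The measures $\nu_+$ and $\nu+\nu_-$ have equal mass, since $1\in\mathcal F$. Normalize them to probability measures $\pi_0$ and $\pi_1$, respectively.

I make two modifications. First, symmetrize both under $\mu\mapsto-\mu$. Second, mix each in equal parts with the law of $(p,0,0)$ under the other. Both modifications preserve agreement on $\mathcal F$. The resulting priors have finite support and do not depend on $n$. They satisfy:

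- $\pi_0(\Theta_0)=1$ and $\pi_1(\Theta_0)<1$;
- they give the same integral to every element of $\mathcal F$;
- they are symmetric in $\mu$ and have the same marginal law of $p$.

*Step 3. The two mixtures.* Let $\rho=\rho_n(\kappa)$, and let $a\in(0,1)$ be a small constant. Let $V$ be uniform. Draw $(p,\mu,\tau)$ independently for each cell $Q$, always from $\pi_0$ or always from $\pi_1$. For $v\in Q$, set $p(v)=p$ and
$$Y\mid U=j,V=v\ \sim\ N\big(a\rho\,\phi_Q(v)\mu_j,\ 1+a^2\rho^2\phi_Q(v)^2\tau_j\big).$$
Assumptions 2–4 hold for small $a$. Under $\pi_0$ the null is true. Under $\pi_1$, the law of large numbers gives $D(g)\ge ca\rho$ with probability tending to one.

*Step 4. Comparison within a cell.* Fix $K'\ge\kappa$ such that $m\lambda^{K'+1}\to0$. Condition on $V_1,\dots,V_n$, and consider a cell with $k\le K'$ observations. Write $\phi_i=\phi_Q(V_i)$, and let
$$\Lambda(y;x,z)=(1+z)^{-1/2}\exp\Big\{\frac{y^2z+2xy-x^2}{2(1+z)}\Big\}.$$
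This is the density of $N(x,1+z)$ relative to $N(0,1)$, and it satisfies $\partial_x^2\Lambda=2\partial_z\Lambda$. Relative to counting measure and the standard normal law, the levels $j_i$ and responses $y_i$ have density $f_b(a\rho)$ under $\pi_b$, $b=0,1$, where
$$f_b(t)=\int\prod_{i=1}^kp_{j_i}\,\Lambda\big(y_i;\ t\phi_i\mu_{j_i},\ t^2\phi_i^2\tau_{j_i}\big)\,d\pi_b .$$

Let $\gamma$ count the levels in the cell. The coefficient of $t^l$ in the integrand is $p^\gamma$ times a polynomial in $(\mu,\tau)$ of degree at most $l$. This polynomial is free of $(\mu_j,\tau_j)$ if $\gamma_j=0$, and it satisfies the equation in (A.4) if $\gamma_j\le1$.

If $k\le K$ and $l\le R$, multiplication by $(\sum_jp_j)^{K-k}=1$ shows that the coefficient belongs to $\mathcal F$. So the Taylor coefficients of $f_0$ and $f_1$ agree through order $R$ when $k\le K$. For every $k$ they agree at orders 0 and 1, by the last property of the priors. The coefficients of order 2 are bounded by $C(1+|y|^2)$.

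On the set $\max_i|y_i|\le\log n$, each $f_b$ is analytic and bounded by $C$ in the complex disc $|t|\le c/\log n$. By Cauchy's estimates, for large $n$ we have $f_0(a\rho)\ge\eta^k/2$ and
$$|f_1(a\rho)-f_0(a\rho)|\le\begin{cases}C(\rho\log n)^{R+1},&k\le K,\\[2pt] Ca^2\rho^2(1+|y|^2)+C(\rho\log n)^3,&K<k\le K'.\end{cases}$$
The complement of this set has probability at most $C\exp\{-(\log n)^2/8\}$ under both mixtures, which is smaller than any power of $n$. Since $(\sqrt{f_1}-\sqrt{f_0})^2\le(f_1-f_0)^2/f_0$, the squared Hellinger distance in the cell satisfies
$$H_Q^2\le\begin{cases}C(\rho\log n)^{2R+2},&k\le K,\\[2pt] Ca^4\rho^4+C(\rho\log n)^6,&K<k\le K'.\end{cases}$$
For $k>K'$, I use $H_Q^2\le2$. The constants do not depend on $a$.

*Step 5. The full sample.* The $V_i$ have the same law under both mixtures, and the cells are independent given the $V_i$. A cell contains at least $k$ observations with probability at most $\lambda^k$. By subadditivity, the squared Hellinger distance between the mixtures is at most
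$$Cm(\rho\log n)^{2R+2}+Cm\lambda^\kappa\big\{a^4\rho^4+(\rho\log n)^6\big\}+2m\lambda^{K'+1}\le Ca^4+o(1).$$
Here I used (A.1), $m\asymp\rho^{-1/\alpha}$, and the choices of $R$ and $K'$. Every test therefore has total error at least $1-Ca^2-o(1)$ at separation $ca\rho$. This exceeds $\beta$ for small $a$ and large $n$. ∎

**Proof of Lemma A.3.** By Assumption 1, a nonzero $x$ with $x'W=0$ has at least $q+1$ nonzero entries. Applied to the rows of $A$, this proves (a).

The same fact shows that a nonzero combination of the columns of $Z_S$ has at most $e-1$ zeros, so any $e$ of the $z_j$ are independent. A symmetric matrix whose columns lie in the range of $Z_S$ has the form $Z_SBZ_S'$ with $B$ symmetric, and conversely. This proves (b).

For (c), suppose that the sum is zero. Subtract from $\mu$ the element of $\mathcal W$ that agrees with it at the first $q$ levels. On any $S$ of size $k$ that contains these levels, the difference lies in the range of $W_S$ and has $q$ zeros, so it vanishes. Such sets cover all levels, and hence $\mu\in\mathcal W$. ∎

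**Proof of Lemma A.4.** Almost every $W$ satisfies Assumption 1. Fix $S$ of size $q+e$ and a subset $T$ of size $\min\{q+e,\binom{e+1}2\}$. Let $W_1$ consist of the first $q$ rows of $W_S$, and let $W_2$ consist of the rest. One may take $Z_S=(-W_2W_1^{-1},\,I_e)'$. The Gram determinant of the $z_jz_j'$, $j\in T$, is then a rational function of $W$.

This function is not identically zero. Matrices of the form $zz'$ span the symmetric matrices. Hence, for almost every array $(z_j)_{j\in S}$, the matrices indexed by $T$ are independent and the last $e$ vectors form a basis. After a change of basis, such an array has the form above with $W_1=I$.

The determinant therefore vanishes only on a null set. A union over the finitely many pairs $(S,T)$ completes the proof. ∎
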